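# The Weyl-Heisenberg ensemble as an extremal process: directional decay of correlations and Hall conductance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weyl-Heisenberg ensembles are hyperuniform determinantal processes whose correlations can be anisotropic and can decay like a Gaussian. We ask how far this decay can be improved when the Heisenberg symmetry is dropped and only the Hall conductance per unit density is kept. The competitors are all continuous, rapidly decaying orthogonal projection kernels on $\mathbb R^{2m}$ with that Hall conductance. No periodicity or stationarity is assumed.

We prove three results. First, every finite, even, coercive convex decay profile attained by a competitor is attained by a Weyl-Heisenberg ensemble, up to dilations arbitrarily close to one, and we characterize these profiles. Second, let $\psi$ be concave with $\psi(r)/\log r\to\infty$. A competitor can have finite range in one direction and decay like $e^{-\psi(r)}$ if and only if $\int_1^\infty\psi(r)r^{-2}dr<\infty$. Third, a competitor whose kernel is dominated by a multiple of the Gaussian-window kernel has the truncated correlation functions of that ensemble, per particle and after spatial averaging.

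*Keywords*: Weyl-Heisenberg ensemble, directional hyperuniformity, Landau levels, Chern number, uncertainty principle.

## 1. Introduction

In a hyperuniform point process, the variance of the number of points in a large ball is small compared with the volume of the ball [2]. Each particle is then surrounded by a correlation hole from which exactly one particle is missing. The tails of this hole describe how a density fluctuation is screened, and it is natural to ask how thin they can be.

Abreu, Pereira, Romero and Torquato [1] associated with a window $g\in L^2(\mathbb R^m)$ a determinantal point process (DPP) on $\mathbb R^d$, $d=2m$, called the Weyl-Heisenberg (WH) ensemble. For well-localized windows they proved that its number variance has exact order $R^{d-1}$. For the planar Landau levels, which correspond to Hermite windows, they noted that the total correlation function satisfies
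$$|h(z)|\le C_\alpha e^{-\alpha\pi|z|^2},\qquad 0<\alpha<1. \tag{1}$$
They proposed general windows as models of directional hyperuniformity. How much decay can be gained in one direction at the expense of another? Can one do better by leaving the WH family?

Some constraint must be kept, since placing one independent point in each unit cube gives a hyperuniform DPP of finite range. We keep the quantity that makes Landau levels physically relevant: the Hall conductance. It is defined without any symmetry and is stable under deformations [7, 8].

For windows, limits on decay are given by uncertainty principles for the short-time Fourier transform. These include the Hardy theorem of Gröchenig and Zimmermann [3] and the theorems of Bonami, Demange and Jaming [4]; see [5, 6] for recent related work. Their proofs rely on the Fourier transform.

For periodic projections with nonzero Hall response, Bezrukavnikov and Kapustin [9] excluded finite range. They also excluded superexponential decay when the projection comes from a finite-range Hamiltonian. Without periodicity, there are no-go theorems under strict locality in all directions [10, 11]. The Hall conductance is also known to bound the second moments of the correlation hole from below [12, 13, 14].

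We show that, in three senses, WH ensembles cannot be beaten by a continuous, rapidly decaying projection kernel with the same Hall conductance per unit density.

- The two classes attain the same finite, even, coercive convex decay profiles, with a loss of the kind allowed in (1) (Theorem 5.1). For the planar profile $|c_1x|^p/p+|c_2\xi|^q/q$, with $1<p\le2$ and $1/p+1/q=1$, the exact condition is $c_1c_2\le2\pi\cot(\pi/2p)$.
- If the kernel has finite range in one direction, the possible concave decay rates are decided by a logarithmic integral (Theorem 5.3). Exponential decay is then impossible, and so is $e^{-r/\log r}$, whereas WH ensembles attain $e^{-r/\log^2r}$.
- The bound $|K(z,w)|^2\le Ce^{-\pi|z-w|^2}$ determines the averaged truncated correlation functions of all orders, per particle (Theorem 5.4).

The proofs use exponential tilts of the projection, as in Combes and Thomas [15]. We compute the Hessian of an associated free energy and find that the second-moment bound applies at every tilt. Kiselman's minimum principle [16] turns this free energy into a plurisubharmonic function, and Hörmander's $L^2$ theory [17] turns that function into a window. When no tilt is available, we follow Beurling's approach to quasianalyticity and approximate by analytic objects [18].

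Section 2 recalls projection DPPs and WH ensembles. Section 3 introduces the Hall matrix, and Section 4 the free energy. The three theorems are proved in Section 5. Section 6 discusses their scope.

## 2. Projection DPPs and the Weyl-Heisenberg ensembles

Let $\mathcal A$ be the $*$-algebra of operators on $L^2(\mathbb R^d)$ with a continuous kernel satisfying $|T(z,w)|\le C_N(1+|z-w|)^{-N}$ for every $N$. An orthogonal projection $P\in\mathcal A$ with kernel $K$ defines a DPP with correlation functions $\rho_n=\det(K(z_j,z_l))$ [19]. Its truncated correlation functions are
$$\rho_n^T(z_1,\dots,z_n)=(-1)^{n-1}\sum_{c}\prod_{j=1}^nK(z_j,z_{c(j)}), \tag{2}$$
where $c$ runs over the $n$-cycles. In particular $\rho_2^T=-|K|^2$. The number variance of a ball $D$ of radius $R$ is $\int_D\int_{D^c}|K|^2=O(R^{d-1})$, so all these processes are hyperuniform.

For $z=(x,\xi)\in\mathbb R^m\times\mathbb R^m$, put $\pi(z)g(t)=e^{2\pi i\xi\cdot t}g(t-x)$ and $V_gf(z)=\langle f,\pi(z)g\rangle$. Moyal's identity reads
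$$\langle V_gf,V_{g'}f'\rangle=\langle f,f'\rangle\langle g',g\rangle.$$
If $g$ is a Schwartz function of norm one, then $P^g=V_gV_g^*$ is a projection in $\mathcal A$. Its DPP is the WH ensemble, and its kernel satisfies
$$|K_g(z,w)|^2=-h_g(z-w),\qquad h_g=-|V_gg|^2.$$
We call the case $g(t)=2^{m/4}e^{-\pi|t|^2}$ the *Gaussian ensemble*. It has $h_g(z)=-e^{-\pi|z|^2}$, and for $m=1$ it is the Ginibre ensemble.

## 3. The Hall matrix of a determinantal process

### 3.1. The trace per unit volume

Fix a Banach limit and bounded convex sets $D_n$ whose inradii tend to infinity. Define
$$\mathcal M f=\operatorname{LIM}_n\frac1{|D_n|}\int_{D_n}f,\qquad \tau(T)=\mathcal M_z\,T(z,z).$$
Then $\tau(ST)=\tau(TS)$ on $\mathcal A$, because the two integrals differ by integrals over $D_n\times D_n^c$, which are $o(|D_n|)$. Positive operators have nonnegative trace. Hence $\|T\|_2=\tau(T^*T)^{1/2}$ is a seminorm obeying the Cauchy-Schwarz inequality, with $\|T^*\|_2=\|T\|_2$ and $\|ST\|_2\le\|S\|\|T\|_2$.

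Dot products of complex vectors are bilinear throughout. For $v,\zeta\in\mathbb C^d$ define
$$(\delta_vT)(z,w)=v\cdot(z-w)\,T(z,w),\qquad T_\zeta(z,w)=e^{\zeta\cdot(z-w)/2}\,T(z,w),$$
and write $\delta_j=\delta_{e_j}$. The $\delta_v$ are commuting derivations with $\tau\circ\delta_v=0$. For real $v$ we have $(\delta_vT)^*=-\delta_v(T^*)$.

The *tilt* $T\mapsto T_\zeta$ is multiplicative where it is defined, and $(T_\zeta)^*=(T^*)_{-\bar\zeta}$. For imaginary $\zeta$ it is a unitary conjugation that preserves $\tau$.

Let $\mathcal A_e\subset\mathcal A$ consist of the operators for which $\sup e^{\varepsilon|z-w|}|T(z,w)|$ is finite for some $\varepsilon>0$. A family in $\mathcal A_e$ is called analytic if it is locally analytic in one of these norms.

**Lemma 3.1.** *Let $T\in\mathcal A_e$, and let $f$ be holomorphic near $\operatorname{spec}(T)\cup\{0\}$ with $f(0)=0$. Then $f(T)\in\mathcal A_e$, and $f(T)$ is analytic in any parameter in which $T$ is. If $D$ is a derivative in such a parameter, or $D=\delta_v$, then $\tau(Df(T))=\tau(f'(T)DT)$.*

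*Proof.* For $\lambda\ne0$ in the resolvent set,
$$(\lambda-T)^{-1}=\lambda^{-1}+\lambda^{-2}T+\lambda^{-2}T(\lambda-T)^{-1}T.$$
The rows and columns of $T$ are bounded and continuous with values in $L^2$, so the last term has a bounded continuous kernel.

Replace $T$ by $T_\zeta$, with $\zeta$ small. That kernel remains uniformly bounded and is holomorphic in $\zeta$. For imaginary $\zeta$ it is the tilt of the original kernel, so this holds for all small $\zeta$. We obtain exponential decay, locally uniformly in $\lambda$ and in complexified parameters.

Cauchy's formula now gives the first two assertions. The last follows from $D(\lambda-T)^{-1}=(\lambda-T)^{-1}(DT)(\lambda-T)^{-1}$ and cyclicity. ∎

### 3.2. Chern ensembles

**Definition 3.2.** The *density* and the *Hall matrix* of an orthogonal projection $P\in\mathcal A$ are
$$\rho=\tau(P),\qquad \Sigma_{jl}=2\pi i\,\tau\big(P[\delta_jP,\delta_lP]\big).$$
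Its DPP is a *normalized Chern ensemble* if $\rho>0$ and
$$\Sigma=\rho J,\qquad J=\begin{pmatrix}0&-I_m\\ I_m&0\end{pmatrix}.$$

In the plane, $\Sigma_{12}$ is the Chern number given by the Kubo formula [8]. A change of variables $z\mapsto Lz$ replaces $\Sigma/\rho$ by $L(\Sigma/\rho)L^T$. Thus every projection with invertible Hall matrix can be normalized.

The next lemma is standard in the covariant setting [8, 14].

**Lemma 3.3.** *For an orthogonal projection $E\in\mathcal A$, the matrix*
$$G_{jl}(E)=-\tau(E\,\delta_jE\,\delta_lE)=\tau\big(((\delta_jE)E)^*(\delta_lE)E\big)$$
*is positive semidefinite, and $\operatorname{Im}G(E)=\Sigma(E)/4\pi$. The density and the Hall matrix are constant along analytic paths of orthogonal projections in $\mathcal A_e$.*

*Proof.* The matrix $G$ is a Gram matrix, and $\Sigma_{jl}=2\pi i(G_{lj}-G_{jl})$.

First derivatives of $E$ anticommute with $2E-1$, and so do products of three of them. Such operators have trace zero. In particular $\tau(\dot E)=0$. Integrating by parts with $\tau\circ\delta_j=0$, we find that the derivative of $\tau(E[\delta_jE,\delta_lE])$ is
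$$\tau(\dot E[\delta_jE,\delta_lE])-\tau(\delta_jE[\dot E,\delta_lE])-\tau(\delta_lE[\delta_jE,\dot E]).$$
The terms containing $\delta_j\delta_lE$ have cancelled, and each remaining term is zero. ∎

**Lemma 3.4.** *Every WH ensemble with a Schwartz window is a normalized Chern ensemble of density one.*

*Proof.* We have $K_g(z,z)=1$. Let $\Pi_j=t_j$ and $\Pi_{m+j}=(2\pi i)^{-1}\partial_j$ for $1\le j\le m$. Since $[\Pi_j,\pi(z)]=z_j\pi(z)$,
$$z_jV_gf=V_g\Pi_jf-V_{\Pi_jg}f.$$
Hence $(\delta_jP^g)P^g=-V_{g_j}V_g^*$, where $g_j=\Pi_jg-\langle\Pi_jg,g\rangle g$. Moyal's identity gives $G_{jl}=\langle g_j,g_l\rangle$. Therefore $\Sigma_{jl}=2\pi i\langle[\Pi_j,\Pi_l]g,g\rangle=J_{jl}$. ∎

**Remark 3.5.** There are many other examples. If $P^g\in\mathcal A_e$ and $H=H^*\in\mathcal A_e$ is arbitrary, then $e^{iH}P^ge^{-iH}$ defines a normalized Chern ensemble, by Lemma 3.3. In general it has no translational symmetry.

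## 4. Exponential tilts and plurisubharmonic functions

### 4.1. The free energy

Let $P\in\mathcal A$ be an orthogonal projection with $\rho>0$. Suppose that $P_k\in\mathcal A_e$ for all $k$ in an open, convex, symmetric neighbourhood $\Omega$ of $0$ in $\mathbb R^d$.

The operator $Q=P_k$ is idempotent, and $Q^*=P_{-k}$. Put $B=QQ^*$. It vanishes on $(\operatorname{ran}Q)^\perp$. For $f\in\operatorname{ran}Q$ we have $\|f\|^2=\langle f,Q^*f\rangle$, so $\|Q^*f\|\ge\|f\|$. Hence $\operatorname{spec}(B)\subset\{0\}\cup[1,\infty)$.

Set $\ell(x)=0$ for $\operatorname{Re}x<1/2$ and $\ell(x)=\log x$ for $\operatorname{Re}x>1/2$. The orthogonal projection onto $\operatorname{ran}Q$ is $E(k)=B\ell'(B)$. We define the *free energy* by
$$\Phi(k)=\rho^{-1}\,\tau\big(\ell(P_kP_{-k})\big).$$

**Proposition 4.1.** *The function $\Phi$ is smooth, even and convex, with $\Phi(0)=0$. On $\Omega$,*
$$0\le\Phi(k)\le\log\big(\|P_k\|_2^2/\rho\big) \tag{3}$$
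*and*
$$\rho\,\nabla^2\Phi(k)+\frac{i}{2\pi}\Sigma=G(E(k))+G(E(-k))\ge0. \tag{4}$$

*Proof.* By Lemma 3.1, $\Phi$ and $E(k)$ are analytic. By Lemma 3.3, $E(k)$ has density $\rho$ and Hall matrix $\Sigma$. Evenness follows from $\tau(\ell(QQ^*))=\tau(\ell(Q^*Q))$. For $\lambda>0$,
$$0\le\ell(B)\le B/\lambda+(\log\lambda-1)E(k).$$
Taking traces with $\lambda=\tau(B)/\rho$ gives (3).

Write $E=E(k)$, $F=E(-k)$ and $Q^+=Q^*\ell'(B)$. Then
$$QQ^+=E,\qquad Q^+Q=F,\qquad EQ=QF=Q,\qquad Q^+=Q^+QE=FE.$$
Fix $v\in\mathbb R^d$, put $\delta=\delta_v$, and let a dot denote $2v\cdot\nabla_k$. The derivations $D_\pm T=\dot T\pm\delta T$ commute with $\delta$ and satisfy
$$D_-Q=0,\qquad D_+Q^*=0,\qquad D_+Q=2\delta Q,\qquad \tau(D_\pm T)=\tau(\dot T).$$
Differentiating first with $D_+$ and then with $D_-$, we obtain
$$\rho\dot\Phi=2\tau(Q^+\delta Q),\qquad \rho\ddot\Phi=2\tau\big(D_-(FE)\,\delta Q\big).$$

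From $EQ=Q$ we get $(D_-E)Q=0$, and so $(D_-E)E=0$. The adjoint of this relation is $E\dot E=-E\delta E$. Thus $D_-E=E\,D_-E=-2E\,\delta E$. In the same way, $QF=Q$ gives $F\,D_-F=0$ and $D_-F=-2(\delta F)F$. Therefore
$$\rho\ddot\Phi=-4\tau\big((\delta F)Q^+\delta Q\big)-4\tau\big(Q^+\delta E\,\delta Q\big).$$

In the first trace use $(\delta F)F=(1-F)\delta F$ and $(\delta Q)(1-F)=Q\,\delta F$. In the second use $E\,\delta E=(\delta E)(1-E)$ and $(1-E)\delta Q=(\delta E)Q$. By cyclicity,
$$\rho\ddot\Phi=-4\tau\big(F(\delta F)^2\big)-4\tau\big(E(\delta E)^2\big).$$
Hence $\rho\nabla^2\Phi=\operatorname{Re}(G(E)+G(F))$. Lemma 3.3 gives (4) and convexity. ∎

**Remark 4.2.** For a translationally invariant process with structure factor $S$, we have $\|P_k\|_2^2/\rho=1-S(ik)$. At $k=0$, inequality (4) is the second-moment bound of [12, 13, 14]. We will use it at large $k$.

### 4.2. The partial Legendre transform

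Write $k=(a,b)\in\mathbb R^m\times\mathbb R^m$. Associate with $\Omega$ the convex tube
$$\mathcal T_\Omega=\{t+is\in\mathbb C^m:\ (a,-4\pi s)\in\Omega\text{ for some }a\}.$$

**Lemma 4.3.** *Let $\Phi$ be smooth and even on $\Omega$, with $\nabla^2\Phi+\frac i{2\pi}J\ge0$. Then*
$$u(t+is)=\inf\big\{\tfrac12\Phi(a,-4\pi s)-a\cdot t:\ (a,-4\pi s)\in\Omega\big\}$$
*is plurisubharmonic on $\mathcal T_\Omega$ and bounded below near $0$.*

*Proof.* Consider
$$U(\omega,\lambda)=\tfrac12\Phi(\operatorname{Re}\lambda,-4\pi\operatorname{Im}\omega)-\operatorname{Re}\lambda\cdot\operatorname{Re}\omega.$$
With $v=(q/2,\,2\pi ip)$, its Levi form in the direction $(p,q)\in\mathbb C^m\times\mathbb C^m$ is
$$\tfrac12v^*(\nabla^2\Phi)v-\tfrac12\operatorname{Re}(\bar q\cdot p)=\tfrac12v^*\Big(\nabla^2\Phi-\frac i{2\pi}J\Big)v\ge0.$$
Kiselman's minimum principle [16] states that if $U$ is plurisubharmonic on a convex domain, and both are invariant under imaginary translations of $\lambda$, then $\inf_\lambda U$ is plurisubharmonic or identically $-\infty$.

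A real null vector of $\nabla^2\Phi$ would be a null vector of the nonnegative matrix $\nabla^2\Phi+\frac i{2\pi}J$, and hence of $J$. So $\Phi$ is strictly convex. Being even, it satisfies $\Phi(k)\ge c|k|-C$ for some $c>0$. Thus $u$ is bounded below for $|t|\le c/2$. ∎

## 5. Optimality of the Weyl-Heisenberg ensembles

### 5.1. Convex decay profiles

Let $W:\mathbb R^d\to[0,\infty)$ be even and convex, with $W(0)=0$ and $W(z)\to\infty$ as $|z|\to\infty$. Put $W^*(k)=\sup_z(k\cdot z-W(z))$, and let $\Omega$ be the interior of $\{W^*<\infty\}$. Since $W(z)\ge c|z|-C$, we have $0\in\Omega$. Since $W$ is finite, $W^*(k)/|k|\to\infty$.

**Theorem 5.1.** *For such a $W$, the following are equivalent. In each statement, the bound is required for every $\alpha\in(0,1)$, with a constant $C_\alpha$.*

*(a) Some normalized Chern ensemble satisfies $|K(z,w)|^2\le C_\alpha e^{-W(\alpha(z-w))}$.*

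*(b) Some smooth even $\Phi$ on $\Omega$, with $\nabla^2\Phi+\frac i{2\pi}J\ge0$, satisfies $\Phi(k)\le W^*(k/\alpha)+C_\alpha$ on $\alpha\Omega$.*

*(c) Some plurisubharmonic $u$ on $\mathcal T_\Omega$, bounded below near $0$, satisfies*
$$u(t+is)\le\tfrac12W^*(k/\alpha)-a\cdot t+C_\alpha\quad\text{whenever }k=(a,-4\pi s)\in\alpha\Omega.$$

*(d) Some WH ensemble with a Schwartz window satisfies $|h_g(z)|\le C_\alpha e^{-W(\alpha z)}$.*

In the plane, the matrix inequality in (b) says that $\Phi$ is convex and $\det\nabla^2\Phi\ge1/4\pi^2$.

*Proof.* Lemma 3.4 gives (d)⇒(a), and Lemma 4.3 gives (b)⇒(c).

**(a)⇒(b).** Let $0<\theta<\alpha<1$ and $k\in\theta\Omega$. Convexity gives $W(\alpha z)\ge(\alpha/\theta)W(\theta z)$, so
$$e^{k\cdot z-W(\alpha z)}\le e^{W^*(k/\theta)}\,e^{-(\alpha/\theta-1)W(\theta z)}.$$
Hence $P_k\in\mathcal A_e$ and $\|P_k\|_2^2\le C_\theta e^{W^*(k/\theta)}$. By Proposition 4.1, the free energy satisfies (b).

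**(c)⇒(d).** We use [17, Theorem 4.4.4]. If $u$ is plurisubharmonic on a pseudoconvex domain in $\mathbb C^m$ and $e^{-u}$ is integrable near $0$, there is a holomorphic $g$ on that domain with $g(0)=1$ and
$$\int|g|^2e^{-u}(1+|\omega|^2)^{-3m}<\infty.$$
Apply this on $\mathcal T_\Omega$.

Fix $0<\theta<\alpha<1$. For $k\in\theta\Omega$ and $e$ in a small ball independent of $k$, convexity gives
$$k+e\in\alpha\Omega,\qquad W^*\big((k+e)/\alpha\big)\le(\theta/\alpha)W^*(k/\theta)+C.$$
Let $k=(a,-4\pi s)$ and $\omega=t+is$. Use the submean inequality for $|g|^2$ on the ball about $\omega$ of a small fixed radius $r$. On that ball, apply (c) with $a+rt/|t|$ in place of $a$ (keeping $a$ if $t=0$). This yields
$$|g(\omega)|^2\le C(1+|\omega|)^{6m}\exp\Big(\frac{\theta}{2\alpha}W^*(k/\theta)-a\cdot t-r|t|+r|a|\Big).$$
Since $W^*$ is superlinear,
$$|g(t+is)|^2\le C_\theta\exp\big(\tfrac12W^*(k/\theta)-a\cdot t-\tfrac r2|t|\big). \tag{5}$$
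By Cauchy's estimates, $g|_{\mathbb R^m}$ is a Schwartz function. It is nonzero, and we normalize it.

Now take $k=(a,b)\in\theta\Omega$ and $s=-b/4\pi$. Estimate (5) permits a shift of contour:
$$V_gg(x,\xi)=e^{-b\cdot\xi/2}\int g(t+is)\,\overline{g(t-x-is)}\,e^{-2\pi i\xi\cdot t}\,dt.$$
Apply (5) to the first factor with $k$ and to the second with $-k$. We find
$$|h_g(z)|\le C_\theta\exp\big(W^*(k/\theta)-k\cdot z\big).$$
The infimum over $k\in\theta\Omega$ is $C_\theta e^{-W(\theta z)}$. ∎

The criterion can be evaluated for profiles that no Gaussian window attains.

**Corollary 5.2.** *Let $d=2$, $1<p\le2$, $1/p+1/q=1$ and $c_1,c_2>0$. The profile*
$$W(x,\xi)=|c_1x|^p/p+|c_2\xi|^q/q$$
*satisfies the conditions of Theorem 5.1 if and only if $c_1c_2\le2\pi\cot(\pi/2p)$.*

*Proof.* Put $\lambda=2\pi/(c_1c_2)$ and $c_0=(2c_1)^p/2p$. After minimizing over $a$, the bound in (c) becomes
$$u(t+is)\le c_0\big(\alpha^{-p}\lambda^p|s|^p-\alpha^p|t|^p\big)+C_\alpha.$$
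Pichorides' lemma [20, 21] states that $\operatorname{Re}(|s|+it)^p$ is subharmonic and that, for some $b_p>0$,
$$b_p\operatorname{Re}(|s|+it)^p\le\tan^p(\pi/2p)\,|s|^p-|t|^p.$$
This supplies $u$ when $\lambda\ge\tan(\pi/2p)$.

Otherwise choose $\alpha$ with $\lambda/\alpha^2<\tan(\pi/2p)$. Any admissible $u$ is at most $C_\alpha$ outside two sectors of opening less than $\pi/p$. It is at most $O(|\omega|^p)$ at infinity inside them. By the Phragmén-Lindelöf principle, $u$ is bounded above on $\mathbb C$, hence constant. But $u$ is finite near $0$ and tends to $-\infty$ on the real axis, a contradiction. ∎

### 5.2. Finite range in one direction

If $K(z,w)=0$ for $|z_1-w_1|>R$, the configurations on the two sides of a slab $\{0\le z_1\le R\}$ are independent. We determine what this costs in the other directions.

**Theorem 5.3.** *Let $R>0$. Let $\psi:[0,\infty)\to[0,\infty)$ be continuous and concave, with $\psi(0)=0$ and $\psi(r)/\log r\to\infty$. Consider the conditions*
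$$K(z,w)=0\ \text{ for }|z_1-w_1|>R,\qquad |K(z,w)|\le Ce^{-\psi(|z-w|)}. \tag{6}$$

*(i) If $\int_1^\infty\psi(r)r^{-2}dr<\infty$, some WH ensemble satisfies (6).*

*(ii) If the integral diverges, every orthogonal projection in $\mathcal A$ satisfying (6) has $\Sigma_{j1}=0$ for all $j$. In particular, no normalized Chern ensemble satisfies (6).*

*Proof of (i).* Ingham's theorem [22] states the following. If $\vartheta(r)$ decreases to $0$ and $\int_1^\infty\vartheta(r)r^{-1}dr<\infty$, then every interval supports a nonzero function whose Fourier transform is $O(e^{-|\xi|\vartheta(|\xi|)})$.

Take $\vartheta(r)=2\psi(r)/r$ and the interval $[-R/2,R/2]$. Let $g$ be the normalized $m$-fold tensor power of the resulting function. Since $\psi$ is increasing and subadditive, $|\hat g(\xi)|\le Ce^{-2\psi(|\xi|)}$. Then $V_gg(x,\xi)$ vanishes unless $x\in[-R,R]^m$, and
$$|V_gg(x,\xi)|\le\int|\hat g(\eta)||\hat g(\eta-\xi)|\,d\eta\le Ce^{-\psi(|\xi|)}.$$
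This gives (6). ∎

*Proof of (ii).* Suppose that $\Sigma_{j1}\ne0$. Then $j\ne1$, and $\rho>0$ by the Cauchy-Schwarz inequality. Throughout, $n$ is large and constants do not depend on $n$ or on $N\ge n$.

Define $r_n$ by $\psi(r_n)=2^n$, and put
$$\beta_n=2^n/r_n,\qquad \varepsilon=1/100,\qquad a_n=\varepsilon2^n/R.$$
Since $\int_{r_n}^{r_{n+1}}\psi(r)r^{-2}dr\le2\beta_n$, we have $\sum\beta_n=\infty$. We will prove that this series converges.

**Step 1: projections that can be tilted.** Let $\|T\|_*$ be the sum of $\sup|T(z,w)|$ and the Schur norm $\max(\sup_z\int|T|\,dw,\ \sup_w\int|T|\,dz)$. This norm is complete and submultiplicative. It dominates $\|T\|$, $\|T\|_2$ and $|\tau(T)|$.

Let $T_n$ have kernel $K(z,w)\chi(|z-w|/r_n)$. Here $\chi$ is continuous, $0\le\chi\le1$, $\chi=1$ on $[0,1/2]$ and $\chi=0$ on $[1,\infty)$. Concavity gives
$$\psi(r)\ge\beta_nr\quad(r\le r_n),\qquad \psi(r)\ge2^{n-1}\quad(r\ge r_n/2).$$
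The function $e^{-\psi/2}$ decays faster than every power. Hence $P-T_n$, the defect $\Delta_n=T_n^2-T_n$, and their images under each $\delta_l$ all have $\|\cdot\|_*$-norm at most $Ce^{-2^n/4}$.

Let $\Omega_n=\{(a,k')\in\mathbb R\times\mathbb R^{d-1}:|a|<a_n,\ |k'|<\varepsilon\beta_n\}$. The kernel of $\Delta_n$ is supported where $|z_1-w_1|\le2R$ and $|z-w|\le2r_n$. So for $k\in\Omega_n$,
$$\|(T_n)_k\|_*\le Ce^{R|a|/2},\qquad \|(\Delta_n)_k\|_*\le Ce^{-(1/4-2\varepsilon)2^n}.$$
Since $(2T_n-1)^2=1+4\Delta_n$, the operator
$$P^{(n)}=T_n+\big(T_n-\tfrac12\big)\big((1+4\Delta_n)^{-1/2}-1\big)$$
is an orthogonal projection. The binomial series gives
$$\|(P^{(n)}-T_n)_k\|_*\le Ce^{-2^n/5},\qquad k\in\Omega_n. \tag{7}$$
As $\Omega_n$ is open, $P^{(n)}_k\in\mathcal A_e$ there.

Applying $\delta_l$ to the series term by term gives $\|\delta_l(P^{(n)}-P)\|_*\to0$. Thus $\Sigma(P^{(n)})\to\Sigma$. The density $\rho^{(n)}$ of $P^{(n)}$ is $\rho+O(e^{-2^n/5})$.

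**Step 2: comparison of free energies.** Let $\Phi_n$ be the free energy of $P^{(n)}$ on $\Omega_n$. By (3) and (7),
$$0\le\Phi_n(a,k')\le R|a|+C_1. \tag{8}$$
We claim that, for $N\ge n$ and $|a|<a_n$,
$$|\Phi_n(a,0)-\Phi_N(a,0)|\le1. \tag{9}$$

Put $k=(a,0)$, $Q=P^{(n)}_k$ and $Q'=P^{(N)}_k$. Both have norm at most $Ce^{\varepsilon2^n/2}$. Both are within $Ce^{-2^n/5}$ of $P_k$, by (6) and Step 1.

Let $B_s$, $0\le s\le1$, be the segment from $QQ^*$ to $Q'Q'^*$. Its spectrum lies in $[0,1/4]\cup[3/4,\infty)$, where $0\le\ell'(x)\le2x$. By Lemma 3.1,
$$|\rho^{(n)}\Phi_n(k)-\rho^{(N)}\Phi_N(k)|\le2\sup_s\|B_s\|_2\,\|B_1-B_0\|_2\le Ce^{-2^n/6}.$$
Together with (8) and the estimate on the densities, this proves (9).

**Step 3: a growth bound.** Put $\gamma_n=\Sigma_{j1}(P^{(n)})/\rho^{(n)}$, which has a nonzero limit. By (4), the function of two variables
$$\phi_n(a,b)=\Phi_n(ae_1+be_j/\gamma_n)$$
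satisfies the hypothesis of Lemma 4.3 with $m=1$. Hence
$$f_n(t+is)=C_1+\sup_{|a|<a_n}\big(2at-\phi_n(a,-4\pi s)\big)$$
is superharmonic in a strip $|s|<4\eta\beta_n$, with $\eta>0$ independent of $n$. Taking $a=0$ and using (8) shows that $f_n\ge0$. On the real axis $f_n$ is even and convex, so it is nondecreasing on $[0,\infty)$.

For $t\ge0$, consider the disc of radius $4\eta\beta_n$ about $t$, slit along $[t+2\eta\beta_n,\,t+4\eta\beta_n)$. On the slit, $f_n\ge f_n(t+2\eta\beta_n)$. The harmonic measure of the slit, seen from the centre, is a positive absolute constant $1/C_2$. The minimum principle gives
$$f_n(t+2\eta\beta_n)\le C_2f_n(t),\qquad t\ge0. \tag{10}$$

**Step 4: summation over scales.** Fix a large $n_0$, and then a large $N$. We have $f_N(0)=C_1$, and (8) gives $f_N(R)\ge\varepsilon2^N$. So for $n_0\le n\le N$ the numbers
$$t_n=\max\{t\ge0:\ f_N(t)\le2^{n/2}\}$$
lie in $[0,R]$, and they are nondecreasing.

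Call $n$ *good* if $\beta_n\ge2^{-n/4}$. The other indices contribute a finite amount to $\sum\beta_n$. By (9), $f_n(t_n)\le2^{n/2}+1$. Then (10) and (9) give
$$\phi_N(a,0)\ge2a(t_n+2\eta\beta_n)-C_32^{n/2},\qquad 0\le a<a_n. \tag{11}$$
For good $n\ge n_0$ we have $a_n\eta\beta_n\ge C_32^{n/2}$. Hence
$$\phi_N(a,0)\ge2a(t_n+\eta\beta_n)$$
at $a=a_n/2$. By convexity and $\phi_N(0,0)=0$, the same holds for $a_n/2\le a<a_N$.

Use this for large $a$, (11) for $0\le a\le a_n/2$, and $\phi_N\ge0$ for $a<0$. We obtain
$$f_N(t_n+\eta\beta_n)\le C_1+C_32^{n/2}\le2^{(n+L)/2}$$
for a fixed integer $L$. Thus $t_{n+L}\ge t_n+\eta\beta_n$ for every good $n\le N-L$. Summing,
$$\eta\sum_{\substack{n_0\le n\le N-L\\ n\text{ good}}}\beta_n\le\sum_{n=n_0}^{N-L}(t_{n+L}-t_n)\le LR.$$
Letting $N\to\infty$ gives $\sum\beta_n<\infty$, a contradiction. ∎

### 5.3. Critical decay and the Ginibre ensemble

We finally consider $\alpha=1$ in (1). For $n\ge2$ and $k_1+\dots+k_n=0$, put
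$$S_n(k_1,\dots,k_n)=\rho^{-1}\,\mathcal M_{z_1}\int\rho_n^T(z_1,\dots,z_n)\,e^{i\sum k_j\cdot z_j}\,dz_2\cdots dz_n.$$
These are the Fourier transforms of the averaged truncated correlation functions per particle. The structure factor is $1+S_2(k,-k)$.

**Theorem 5.4.** *Suppose that a normalized Chern ensemble satisfies $|K(z,w)|^2\le Ce^{-\pi|z-w|^2}$. Then all its functions $S_n$ are those of the Gaussian ensemble. In particular, its structure factor is $1-e^{-|k|^2/4\pi}$. If the process is translationally invariant, it has the law of the Gaussian ensemble.*

*Proof.* **Step 1: the free energy.** Here $\Omega=\mathbb R^d$. Let
$$\mathcal V=\ker(I+iJ)=\{e-iJe:\ e\in\mathbb R^d\}.$$
Testing (4) on $e-iJe$ shows that $\Phi(k)-|k|^2/4\pi$ is subharmonic on the plane spanned by $e$ and $Je$. By (3) it is bounded above, so it is constant. Hence $\Phi(k)=|k|^2/4\pi$.

At $k=0$, (4) now gives $G(P)=\frac\rho{4\pi}(I+iJ)$. Therefore $\|(\delta_\mu P)P\|_2=0$ for every $\mu\in\mathcal V$. This is an averaged form of the vortexability condition of [23].

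**Step 2: relations between tilts.** Write $S\equiv T$ if $\|S-T\|_2=0$. This relation is compatible with products and adjoints. For kernels decaying faster than every exponential, it is also preserved by derivations and tilts. This follows from the Cauchy-Schwarz inequality, since
$$\|\delta_jT\|_2^2=\tau(T^*\delta_j^2T),\qquad \|T_\zeta\|_2^2=\tau(T^*T_{2\operatorname{Re}\zeta}).$$

Let $\delta=\delta_\mu$ with $\mu\in\mathcal V$. Step 1 gives $\delta P\equiv P\,\delta P$. The identity
$$(\delta^{n+1}P)P=\delta\big((\delta^nP)P\big)-(\delta^nP)\,\delta P$$
then shows by induction that $(\delta^nP)P\equiv0$ for all $n\ge1$. Summing the exponential series gives $P_\mu P\equiv P$. After tilting and taking adjoints,
$$P_{\zeta+\mu}P_\zeta\equiv P_\zeta,\qquad P_\zeta P_{\zeta+\nu}\equiv P_\zeta\qquad(\zeta\in\mathbb C^d,\ \mu\in\mathcal V,\ \nu\in\overline{\mathcal V}). \tag{12}$$

**Step 3: a Liouville argument.** Fix $\nu\in\overline{\mathcal V}$, and consider the entire function
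$$Y(\mu)=e^{-\mu\cdot\nu/8\pi}\,PP_{\mu+\nu}P,\qquad\mu\in\mathcal V.$$
We show that $\tau\log(1+Y^*Y)$ is bounded.

Define $B$, $E$ and $Q^+$ as in Section 4.1 for $Q=P_\mu$, which is an imaginary tilt of $P_{\operatorname{Re}\mu}$. Step 1 gives $\tau(\ell(B))=\rho|\mu|^2/8\pi$. By (12),
$$EP\equiv EQP=QP\equiv P,\qquad PE=PQE\equiv QE=E.$$
Taking the adjoint of the second relation shows that $E\equiv P$. Thus $P\equiv PE=PQQ^+\equiv QQ^+$. Using (12) once more,
$$Y\equiv Y_0:=e^{-\mu\cdot\nu/8\pi}\,PP_{\mu+\nu}Q^+.$$

Schur's test gives $\|P_\zeta\|^2\le C_0e^{|\operatorname{Re}\zeta|^2/4\pi}$. Moreover,
$$|\operatorname{Re}(\mu+\nu)|^2=\tfrac12(|\mu|^2+|\nu|^2)+\operatorname{Re}(\mu\cdot\nu).$$
Put $\lambda=C_0e^{(|\mu|^2+|\nu|^2)/8\pi}$. Then $\|B\|\le\lambda$ and $Y_0^*Y_0\le\lambda(Q^+)^*Q^+=\lambda\ell'(B)$.

Replacing $Y$ by $Y_0$ does not change $\tau\log(1+Y^*Y)$. To see this, differentiate along the segment from $Y^*Y$ to $Y_0^*Y_0$ and use the Cauchy-Schwarz inequality. Operator monotonicity of the logarithm now gives
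$$\tau\log(1+Y^*Y)\le\rho\log(2\lambda)-\tau(\ell(B))=\rho\big(\log(2C_0)+|\nu|^2/8\pi\big).$$

On any complex line in $\mathcal V$, with $Y'$ the complex derivative,
$$\partial\bar\partial\,\tau\log(1+Y^*Y)=\tau\big((1+Y^*Y)^{-1}Y'^*(1+YY^*)^{-1}Y'\big)\ge\frac{\|Y'\|_2^2}{(1+\|Y\|^2)^2}.$$
A bounded subharmonic function on $\mathbb C$ is constant, so $Y'\equiv0$. Hence $Y(\mu)\equiv Y(0)\equiv P$.

**Step 4: cyclic products.** By (12) and Step 3,
$$P_{\mu+\nu}\equiv P_\nu\,(PP_{\mu+\nu}P)\,P_\mu\equiv e^{\mu\cdot\nu/8\pi}P_\nu P_\mu.$$
Tilting by $-\mu-\nu$ and changing signs gives $P_\mu P_\nu\equiv e^{-\mu\cdot\nu/8\pi}P$.

Every $\zeta_j\in\mathbb C^d$ splits uniquely as $\mu_j+\nu_j$, with $\mu_j\in\mathcal V$ and $\nu_j\in\overline{\mathcal V}$. For $n\ge2$, with $\nu_{n+1}=\nu_1$, we conclude that
$$\rho^{-1}\tau(P_{\zeta_1}\cdots P_{\zeta_n})=\exp\Big(\frac1{8\pi}\sum_{j=1}^n\mu_j\cdot(\nu_j-\nu_{j+1})\Big).$$
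By (2), these traces with imaginary $\zeta_j$ determine $S_n$. The right side does not depend on $P$, and the Gaussian ensemble satisfies the hypotheses. This proves the first assertion.

If the process is translationally invariant, no averaging is needed. Its continuous functions $\rho_n^T$ are then $\rho$ times those of the Gaussian ensemble. On the diagonal, the case $n=2$ gives $\rho^2=\rho$. Thus $\rho=1$, and all correlation functions agree. ∎

## 6. Conclusions

We compared the WH ensembles of [1] with all continuous, rapidly decaying projection kernels that have the same Hall conductance per unit density. For finite, even, coercive convex profiles, giving up the Heisenberg symmetry gains nothing beyond a dilation arbitrarily close to one. The free energy of a competitor itself produces a window with the same profile.

The two classes also have the same threshold when correlations have finite range in one direction and a concave, superlogarithmic decay rate. In these regimes, the anisotropic windows proposed in [1] reach the full range of directional decay allowed by the Hall conductance.

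At the critical Gaussian rate, a bound on the two-point function fixes the averaged truncated correlations of every order. The higher Landau levels show that this rigidity fails once arbitrary polynomial factors are allowed, and we have not classified that larger class. Our hypotheses are uniform bounds on the kernel, so they do not cover random projections that decay only in expectation. They also give no information about higher Chern numbers when the Hall matrix vanishes.
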